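# Gluing Elastic Impact Systems into State-Affine Form by Conformal Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim, Shim, and Seo glued the impacts of an elastic bouncing ball and obtained a jump-free observer with linear error dynamics. We ask which other impact systems allow this. We consider conservative mechanical systems with measured position and elastic impacts at the smooth boundary of a compact connected configuration space. The glued system is required to be affine in its state, with position-dependent coefficients, at all energies.

For two degrees of freedom the answer is topological. Such a gluing function, polynomial in the velocity, exists if and only if the configuration space is a disk, an annulus, or a Möbius band, whatever the inertia and the potential. For real-analytic plants and coefficients, the criterion is the same when polynomiality is replaced by observability along one impact-free arc. In particular, every smooth simply connected planar billiard, integrable or not, is glued into a five-dimensional system. Its Kalman-type observer needs no impact detection and converges globally, at any prescribed exponential rate, along complete trajectories with bounded flight times. In three or more dimensions, round balls admit a polynomial gluing function of this kind and generic domains do not.

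## I. Introduction

The velocity of a mechanical system jumps when the system hits a wall. An observer that copies these jumps has to know when they occur, and a small timing error causes a large estimation error. Gluing avoids the difficulty by identifying the states before and after a jump [1]. Kim, Shim, and Seo [2] developed this idea into a design method. In their first example, a ball bounces elastically under gravity $\gamma$, and the map
$$(q,v)\mapsto(q^2,\ 2qv,\ 2v^2+4\gamma q)\tag{1}$$
removes the jumps. It also makes the dynamics linear up to output injection, so that a Luenberger observer applies.

Later work treats much larger classes of systems with other goals. Embeddings that make the vector field continuous exist under general assumptions [3], but they impose no form on that field. The high-gain observer of [4] is semiglobal and suspends its correction near the jumps. The Kazantzis–Kravaris/Luenberger approach of [5] glues the plant into a stable linear filter, through a map that in general has to be computed and inverted numerically. For billiards with flat walls, global observers are obtained from mirror images [6]. To our knowledge, it has not been asked how far the exact structure behind (1) extends, for instance to a ball on a curved table.

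We study this question for state-affine glued systems, whose matrices may depend on the measured position. These systems have observers with linear error dynamics [7]. The dependence on the position is needed: on a compact configuration space, an observable pair of constant matrices never occurs (Theorem 4).

For mechanical systems without impacts, a known way to obtain linear error dynamics is to use the momenta of Killing vector fields [8], [9]. This requires symmetry. We use conformal vector fields instead. The derivative of their momenta along geodesics is a multiple of the kinetic energy (see, e.g., [10]), so it becomes affine once the total energy is a state variable. If such a field is tangent to the wall, its momentum is also unchanged by impacts. The Riemann mapping theorem supplies enough of these fields on every disk, and a longer construction covers the annulus and the Möbius band (Section III).

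All other compact surfaces with boundary have negative Euler characteristic. We prove that they admit no state-affine gluing function that is polynomial in the velocity (Section IV). The proof adapts Kolokol'tsov's argument [11] for the topological obstruction to integrability found by Kozlov [12]; for systems with reflections, see [13], [14]. For integrability, nonnegative Euler characteristic is only necessary, while here it is also sufficient. For analytic plants and coefficients, an index count extends the obstruction to nonpolynomial gluing functions that are observable along one impact-free arc. Finally, we show that generic Euclidean domains of dimension three or more admit no polynomial state-affine gluing function.

*Notation:* $L_f$ is the derivative along a vector field $f$, and $\chi$ is the Euler characteristic. The closed hemisphere is $\mathbb S^d_+:=\{s\in\mathbb R^{d+1}:|s|=1,\ s_{d+1}\ge0\}$. We identify $\mathbb C$ with $\mathbb R^2$, write $\mathrm i$ for the imaginary unit, and use a dot for the real inner product. "Analytic" means real analytic, including analytic extendability across the boundary.

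## II. Gluing an Impact System

### A. Standing Assumptions

**Assumption 1.** The configuration space $Q$ is a compact connected smooth $d$-manifold with nonempty smooth boundary. The inertia is a smooth Riemannian metric $\langle\cdot,\cdot\rangle$ with norm $\|\cdot\|$, and the potential $V:Q\to\mathbb R$ is smooth. □

This assumption holds throughout. The state is $x=(q,v)\in TQ$, the energy is $E:=\frac12\|v\|^2+V(q)$, and $f$ is the Euler–Lagrange vector field. Let $\nu$ be the outward unit normal of $\partial Q$, and let $v_\nu:=\langle v,\nu\rangle$. The plant is
$$
\begin{aligned}
\dot x&=f(x) &&\text{on } \mathcal C:=TQ\setminus T\partial Q,\\
x^+&=g(x):=(q,\,v-2v_\nu\nu) &&\text{on } \mathcal D:=\{q\in\partial Q,\ v_\nu>0\},\\
y&=q.
\end{aligned}\tag{2}
$$
The grazing states $T\partial Q$ are removed, as in [2, Example 1]. A *flight* is a solution arc of positive duration over the interior of $Q$. A trajectory is *complete* if it is defined for all $t\ge0$, with finitely many impacts in each bounded interval. The plant is *analytic* if $Q$, its boundary, the metric, and $V$ are analytic.

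### B. Affine Gluing Function

**Definition 1** ([2]). A map $\psi:\mathcal C\to\mathbb R^m$ is a *gluing function* if

- **(G1)** $\psi\circ g=\psi$ on $\mathcal D$;
- **(G2)** $\psi$ is injective on $\mathcal C\setminus\mathcal D$;
- **(G3)** $\psi$ is $C^1$;
- **(G4)** $\mathrm d\psi$ is injective on every tangent space of $\mathcal C$;
- **(G5)** compact subsets of $\psi(\mathcal C)$ have compact preimages. □

**Definition 2.** A gluing function is *affine* if there are smooth matrix functions $A,C$ and vector functions $a,c$ on $Q$ such that
$$L_f\psi=A(q)\psi+a(q),\qquad C(q)\psi=c(q)\qquad\text{on }\mathcal C.\tag{3}$$
We allow $C=0$. The system (3) is *observable along a flight* $x(t)$ if $\eta=0$ is the only solution of
$$\dot\eta=A(q(t))\eta,\qquad C(q(t))\eta=0$$
on the time interval of the flight. A gluing function is *polynomial* if it is a polynomial in $v$ whose degree is bounded independently of $q$. □

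Since $g$ does not change $q$, (3) and (G1) imply the vector field matching condition of [2]. The glued trajectory $\zeta(t):=\psi(x(t))$ is continuous and solves $\dot\zeta=A(y)\zeta+a(y)$ across the impacts.

The coefficients of a polynomial gluing function can be recovered locally by interpolation at finitely many nongrazing velocities. They are therefore $C^1$ on $Q$, and $\psi\circ g=\psi$ holds for all velocities over $\partial Q$.

Our constructions give the *triangular form*, with $\zeta=(\zeta_1,\dots,\zeta_l)$ divided into blocks:
$$\dot\zeta_i=A_i(y)\zeta_{i+1}+\sum_{j\le i}A_{ij}(y)\zeta_j+a_i(y),\qquad \zeta_1=k(y).\tag{4}$$
The first term is absent for $i=l$, and $C=[I\ \ 0]$. We denote by $U$ the open subset of $Q$ on which $A_1,\dots,A_{l-1}$ all have full column rank. On a time interval where $q(t)\in U$, the identity $\eta_1=0$ successively forces $\eta_2=\dots=\eta_l=0$. Hence (4) is observable along every flight that meets $U$.

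**Remark 1.** If a gluing function gives (4) with $U$ dense, it is automatically polynomial. Indeed, solving (4) for $\zeta_{i+1}$ shows inductively that $\zeta_i$ has degree less than $i$ in $v$ over $U$, and this extends by continuity. In particular, the usual observer canonical forms lead to polynomial gluing functions. □

**Lemma 1.** Let $\rho:Q\to[0,\infty)$ be smooth, with $\rho^{-1}(0)=\partial Q$ and $\mathrm d\rho\ne0$ on $\partial Q$. Let $\psi:TQ\to\mathbb R^m$ be smooth and satisfy (G1). Suppose that its components include $E$, an injective map $k(q)$, and a map $\Lambda(q)v$ linear in $v$, and that

1. both $\mathrm dk(q)$ and $\Lambda(q)$ are injective for $q\notin\partial Q$ and have kernel $\mathbb R\nu$ for $q\in\partial Q$;
2. $\lambda\rho\,\mathrm d\rho(v)$ is a smooth function of $\psi$, for some smooth $\lambda:Q\to(0,\infty)$.

Then $\psi|_{\mathcal C}$ is a gluing function.

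*Proof.* Given in the Appendix. ∎

## III. State Estimation by Conformal Gluing

### A. Conformal Change of the Inertia

Suppose that $\|\cdot\|^2=\lambda|\cdot|_0^2$ for another metric $|\cdot|_0$ and a smooth function $\lambda>0$. The two metrics define the same reflection $g$. Let $\nabla$ and $D/dt$ be the gradient and the covariant derivative of $|\cdot|_0$, and put
$$p:=\lambda v,\qquad W:=\lambda(E-V),\qquad F':=\lambda L_fF .$$
Derivatives of $W$ with respect to the position are always taken with $E$ held fixed. The Euler–Lagrange equation reads $Dp/dt=\frac12|v|_0^2\nabla\lambda-\nabla V$. Multiplying it by $\lambda$ gives the Jacobi–Maupertuis form
$$q'=p,\qquad \lambda\frac{Dp}{dt}=\nabla W,\qquad |p|_0^2=2W.\tag{5}$$
The useful feature of (5) is that $W$ and $\nabla W$ are affine in $E$, with coefficients known from the output.

We use the following form of the uniformization theorem (see, e.g., [15]). If $d=2$ and $\chi(Q)\ge0$, then $Q$ is conformally diffeomorphic, smoothly up to the boundary, to $\mathbb S^2_+$ or to a flat annulus or Möbius band with geodesic boundary. For an analytic plant the diffeomorphism is analytic, by the Schwarz reflection principle in analytic isothermal coordinates.

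### B. Construction of Gluing Functions

**Theorem 1.** Suppose that there is a conformal diffeomorphism $s:Q\to\mathbb S^d_+$. Let $|\cdot|_0$ be the pullback of the round metric, and let $k:=(s_1,\dots,s_d)$. Then
$$\psi:=\big(k(q),\ \lambda\,\mathrm dk(v),\ E\big)\in\mathbb R^{2d+1}$$
is a polynomial affine gluing function. With $B[u]:=\mathrm dk(\nabla u)-2uk$, the glued system is
$$\lambda\dot\zeta_1=\zeta_2,\qquad \lambda\dot\zeta_2=B[\lambda]\,\zeta_3-B[\lambda V],\qquad \dot\zeta_3=0,\qquad \zeta_1=k(y),\tag{6}$$
and $\partial Q\subset U$. The hypothesis holds for every metric on a two-dimensional disk and for the Euclidean ball of every dimension.

*Proof.* On the round sphere, the Hessian of $s_i$ is $-s_i$ times the metric. By (5),
$$k''=-|p|_0^2\,k+\mathrm dk(\nabla W)=E\,B[\lambda]-B[\lambda V].$$
Since $\zeta_2=k'$, this proves (6).

The map $k$ is the orthogonal projection of the hemisphere onto its equatorial ball. It is injective, it is an immersion in the interior, and $\ker\mathrm dk=\mathbb R\nu$ on the boundary. Since $g$ preserves $E$, (G1) follows. With $\rho:=s_{d+1}$ we have $\rho^2=1-|k|^2$, and so $\rho\rho'=-\zeta_1\cdot\zeta_2$. Thus Lemma 1 applies.

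On $\partial Q$ we have $|k|=1$ and $k\cdot\mathrm dk=-\rho\,\mathrm d\rho=0$. Hence $k\cdot B[\lambda]=-2\lambda\ne0$ there, which gives $\partial Q\subset U$. The last assertion follows from uniformization and from stereographic projection. ∎

**Remark 2.** For $Q=[0,\ell]$ and $V=\gamma q$, we have $k=\cos(\pi q/\ell)$ and $\lambda=\ell^2/\pi^2$. As $\ell\to\infty$, the vector $(2\lambda(1-\zeta_1),-2\zeta_2,4\zeta_3)$ tends to (1). The bouncing ball of [2] is thus a limit of the case $d=1$. □

On an annulus or a Möbius band, the conformal fields tangent to the boundary span only one direction. Their momenta no longer suffice, and we add further components.

**Theorem 2.** If $Q$ is an annulus or a Möbius band, there is a polynomial affine gluing function with $m\le14$ whose glued system has the form (4) with $U\ne\varnothing$.

*Proof.* By uniformization, $Q$ is the strip $\{(\theta,\xi)\in\mathbb R\times[0,\pi]\}$ with metric $\lambda(\mathrm d\theta^2+\mathrm d\xi^2)$, where $(\theta,\xi)$ is identified with
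$$(\theta+2\pi/\omega,\ \xi)\qquad\text{or}\qquad(\theta+2\pi/\omega,\ \pi-\xi)$$
for some $\omega>0$. Put $\epsilon=0$ in the first case and $\epsilon=\frac12$ in the second, and define
$$k:=\big(e^{\mathrm i\omega\theta},\ e^{\mathrm i\epsilon\omega\theta}\cos\xi,\ \cos2\xi\big)\in\mathbb R^5 .$$
This map is well defined and injective on $Q$. We write $p=(p_\theta,p_\xi)$; on all other symbols these subscripts denote partial derivatives. Then
$$k_\theta\cdot k_\xi=0,\qquad |k_\theta|\ge\omega,\qquad |k_\xi|\ge\sin\xi,\qquad k_\xi=0\ \text{ on }\partial Q.\tag{7}$$
Let $\psi$ consist of the blocks
$$\zeta_1=k,\quad \zeta_2=k_\theta p_\theta-k_\xi p_\xi,\quad \zeta_3=(p_\theta^2,E),\quad \zeta_4=Ep_\theta,\quad \zeta_5=E^2 .$$
These are also well defined on the Möbius band, since each term contains an even number of subscripts $\xi$. An impact only reverses $p_\xi$, so (7) gives (G1). With $\rho:=\sin\xi$, the last entry of $\zeta_2$ is $4\rho\rho'$. By (7) and Lemma 1, $\psi$ is a gluing function.

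We now differentiate using (5). The minus sign in $\zeta_2$ cancels the terms in $p_\theta p_\xi$, and we eliminate $p_\xi^2=2W-p_\theta^2$. With
$$R:=\frac{2k_\theta k_\theta^\top}{|k_\theta|^2}-I,\qquad \tilde B[u]:=u_\theta k_\theta-u_\xi k_\xi-2uk_{\xi\xi},$$
we obtain
$$
\begin{aligned}
\zeta_1'&=R\zeta_2,\\
\zeta_2'&=(k_{\theta\theta}+k_{\xi\xi})\,p_\theta^2+\tilde B[\lambda]\,E-\tilde B[\lambda V],\\
\zeta_3'&=\big(2\lambda_\theta\zeta_4-2(\lambda V)_\theta\,p_\theta,\ 0\big),\\
\zeta_4'&=\lambda_\theta\zeta_5-(\lambda V)_\theta\,E,\qquad\qquad \zeta_5'=0 .
\end{aligned}
$$
Since $p_\theta=k_\theta\cdot\zeta_2/|k_\theta|^2$, division by $\lambda$ gives the form (4).

It remains to find $U$. The matrix $R$ is orthogonal. Suppose that $\alpha(k_{\theta\theta}+k_{\xi\xi})+\beta\tilde B[\lambda]=0$ at some point, with $\alpha,\beta$ real. The first complex entry gives $\alpha=0$ and $\beta\lambda_\theta=0$. Therefore $\beta(\lambda_\xi k_\xi+2\lambda k_{\xi\xi})=0$. In the interior, $k_\xi$ and $k_{\xi\xi}$ are independent, because
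$$\det\begin{bmatrix}\sin\xi&\cos\xi\\ 2\sin2\xi&4\cos2\xi\end{bmatrix}=-4\sin^3\xi .$$
On the boundary, $k_\xi=0$ and $k_{\xi\xi}\neq0$. In both cases $\beta=0$. Thus $A_1$ and $A_2$ have full column rank everywhere, and $U=\{\lambda_\theta\ne0\}$. If $\lambda_\theta$ vanishes identically, we omit $\zeta_4$ and $\zeta_5$, and then $U=Q$. ∎

### C. Observer Design

For either construction, we apply the Kalman-type observer of [7]:
$$
\begin{aligned}
\dot{\hat\zeta}&=A(y)\hat\zeta+a(y)-S^{-1}C^\top\big(C\hat\zeta-k(y)\big),\\
\dot S&=-\mu S-A(y)^\top S-SA(y)+C^\top C,\qquad S(0)=I .
\end{aligned}\tag{8}
$$
It has no jumps. Writing $\zeta_2=\Lambda(q)v$, we estimate the velocity by $\hat v:=\Lambda(y)^\dagger\hat\zeta_2$, where $\dagger$ denotes the pseudoinverse.

**Theorem 3.** Let $\psi$ and $\rho$ be as in the proof of Theorem 1 or 2. Fix $\mu,T>0$, an energy bound $\bar E$, and a compact set $K\subset U$. There is $\kappa>0$ with the following property. Consider any complete trajectory with $E\le\bar E$ whose position meets $K$ in every closed time interval of length $T$. Then, for every $\hat\zeta(0)$, the error $\tilde\zeta:=\hat\zeta-\psi(x)$ obeys a homogeneous linear equation, and
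$$|S(t)^{-1}|\le\kappa,\qquad |\tilde\zeta(t)|+\rho(q(t))\,\|\hat v(t)-v(t)\|\le\kappa e^{-\mu t/2}|\tilde\zeta(0)|$$
for all $t\ge0$. In the setting of Theorem 1 one may take $K=\partial Q$, so that bounded flight times suffice.

*Proof.* The error satisfies $\dot{\tilde\zeta}=(A(y)-S^{-1}C^\top C)\tilde\zeta$. Hence
$$\frac{d}{dt}\,\tilde\zeta^\top S\tilde\zeta=-\mu\,\tilde\zeta^\top S\tilde\zeta-|C\tilde\zeta|^2 .\tag{9}$$
If $\Phi$ is the transition matrix of $A(q(t))$, then
$$S(t)=e^{-\mu t}\Phi(0,t)^\top\Phi(0,t)+\int_0^te^{-\mu(t-\tau)}\Phi(\tau,t)^\top C^\top C\,\Phi(\tau,t)\,d\tau .$$
The first term bounds $S(t)$ uniformly from below for $t\le T$.

For $t\ge T$, note that the energy bound gives a Lipschitz constant for $q(t)$. The curves $[0,T]\to Q$ that have this Lipschitz constant and meet $K$ form a compact set in the uniform topology. The Gramian $\int_0^T\Phi(\tau,T)^\top C^\top C\,\Phi(\tau,T)\,d\tau$ depends continuously on the curve. It is positive definite, because the curve stays in $U$ on a subinterval and the form (4) is triangular. These Gramians therefore have a common positive lower bound.

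Consequently $S(t)\ge\delta I$ for all $t$, with $\delta>0$ independent of the trajectory, and (9) gives the bound on $\tilde\zeta$. Finally, the least singular value of $\Lambda$ is at least a constant times $\rho$. This follows from $|\mathrm dk(v)|\ge\rho|v|_0$ on the hemisphere and from (7) on the strip. Since $\hat v-v=\Lambda^\dagger\tilde\zeta_2$ in the interior, the bound on $\hat v$ follows. ∎

The weight $\rho$ is comparable to the distance from the wall. It corresponds to the short time windows around the jumps that are excluded in [2, Theorem 1].

**Example 1.** Let $Q\subset\mathbb C$ be a smooth simply connected table, and let $\varphi$ be a Riemann map from the closed unit disk onto $Q$. A unit mass moves in $Q$ under gravity, with $V=\gamma\operatorname{Im}q$ and $\gamma>0$. Put $z:=\varphi^{-1}(q)$ and $h:=\varphi_{zz}/\varphi_z$. Theorem 1 gives
$$\zeta_1=\frac{2z}{1+|z|^2},\qquad \zeta_2=\frac{\overline{\varphi_z}\,v-z^2\varphi_z\,\bar v}{2},\qquad \zeta_3=E .$$
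For $|z|=1$, the normal direction is $z\varphi_z$, and it is annihilated by $\zeta_2$. Using $\dot z=v/\varphi_z$ and $\dot v=-\mathrm i\gamma$, one checks directly that
$$
\begin{aligned}
\dot\zeta_1&=\frac{4\,\zeta_2}{|\varphi_z|^2(1+|z|^2)^2},\\
\dot\zeta_2&=(\bar h-z^2h-2z)(\zeta_3-\gamma\operatorname{Im}y)-\frac{\mathrm i\gamma}{2}\big(\overline{\varphi_z}+z^2\varphi_z\big),\\
\dot\zeta_3&=0 .
\end{aligned}
$$
All coefficients are functions of the measured position. If $H$ is the height of the table, no flight lasts longer than $\sqrt{8H/\gamma}$. Hence Theorem 3 applies to every complete trajectory.

For Robnik's tables [16], $\varphi(z)=z+\beta z^2$ with $0<\beta<\frac12$, and all of these formulas are elementary. The tables are nonconvex for $\beta>\frac14$. □

## IV. Obstructions to Affine Gluing

### A. Constant Matrices

The observer in [2, Theorem 2] has constant matrices. This form is not available when $Q$ is compact.

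**Theorem 4.** No gluing function of (2) satisfies (3) with a constant observable pair $(A,C)$.

*Proof.* Given in the Appendix. ∎

### B. Two Degrees of Freedom

**Theorem 5.** Let $d=2$ and $\chi(Q)<0$.

**(a)** There is no polynomial affine gluing function.

**(b)** If the plant is analytic, there is no affine gluing function for which $A,a,C,c$ are analytic and (3) is observable along some flight.

In (b), the gluing function itself is only assumed to be $C^1$.

We prepare the proof for an oriented surface $Q$. Use oriented isothermal coordinates $z$, in which the metric is $\lambda|\mathrm dz|^2$. At the boundary, choose them so that $Q$ corresponds to $\operatorname{Im}z\ge0$. They are analytic if the plant is. These charts and their mirror images make the double $\hat Q$ of $Q$ a compact Riemann surface. Let $\mathcal T$ be its holomorphic tangent bundle. Then
$$\deg\mathcal T^n=2n\,\chi(Q).\tag{10}$$

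Fix a value of $E$ greater than $\max V$, and let $\Sigma\subset TQ$ be the corresponding energy level. In each chart, put
$$w:=\frac1{\bar p}=\frac{v}{\|v\|^2}.$$
The variable $w$ transforms as a tangent vector. The level $\Sigma$ is given by $2W|w|^2=1$, and $g$ acts by $w\mapsto\bar w$. By (5),
$$z'=2Ww,\qquad \bar z'=1/w,\qquad w'=-2W_zw^2 .$$
Hence, wherever $\psi|_\Sigma$ is a rational function of $w$ with $C^1$ coefficients, (3) becomes
$$\Xi\psi=\lambda w\,(A\psi+a),\qquad \Xi:=\partial_{\bar z}+2Ww^2\partial_z-2W_zw^3\partial_w .\tag{11}$$

The next lemma reduces (b) to the polynomial case.

**Lemma 2.** Let the plant be analytic, with $Q$ an oriented surface and $\chi(Q)<0$. Let $\psi$ satisfy (G1), (G3), and (3) with analytic coefficients, and let (3) be observable along some flight. Then, on some level $\Sigma$ with $E>\max V$, the map $\psi$ is a Laurent polynomial in $w$ of bounded degree with analytic coefficients.

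*Proof.* Given in the Appendix. ∎

*Proof of Theorem 5.* We show, without using (G2), that $\psi$ depends only on $q$ on some level $\Sigma$. This contradicts (G2). The hypotheses that we use lift to the orientation cover, whose Euler characteristic is also negative. We may therefore assume that $Q$ is oriented.

In case (a) take any $E>\max V$, and in case (b) take the level given by Lemma 2. In both cases,
$$\psi=\sum_{j=-n}^n\psi_j(z)\,w^j\qquad\text{on }\Sigma\cap\mathcal C,$$
with $C^1$ coefficients and with the same $n$ in all charts. Suppose that $n\ge1$. The coefficient of $w^{-n}$ in (11) gives $\partial_{\bar z}\psi_{-n}=0$. By the transformation rule of $w$, each entry of $\psi_{-n}$ is a holomorphic section of $\mathcal T^n$ over $Q$.

On the boundary, (G1) and the reality of $\psi$ give
$$\sum_j\psi_j\bar w^j=\psi=\sum_j\overline{\psi_j}\,\bar w^j,$$
so $\psi_{-n}$ is real there. By Schwarz reflection, its entries extend to holomorphic sections over $\hat Q$. They vanish, because the degree (10) is negative.

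Reality also gives $\psi_n=(2W)^n\overline{\psi_{-n}}=0$. Descending on $n$, we obtain $\psi=\psi_0(q)$. ∎

Theorems 1, 2, and 5 give the classification.

**Corollary 1.** Let $d=2$. The following are equivalent.

1. $\chi(Q)\ge0$; that is, $Q$ is a disk, an annulus, or a Möbius band.
2. There is a polynomial affine gluing function.
3. There is a polynomial affine gluing function for which (3) is observable along some flight.

For an analytic plant, they are also equivalent to:

4. There is an affine gluing function for which (3) has analytic coefficients and is observable along some flight.

A planar table satisfies these conditions exactly when it has at most one hole.

*Proof.* Theorems 1 and 2 give 1) ⇒ 3), since some flight meets the nonempty open set $U$. They also give 1) ⇒ 4), since the uniformizing map of an analytic plant is analytic. Clearly 3) ⇒ 2). Theorem 5 gives 2) ⇒ 1) and 4) ⇒ 1). ∎

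**Remark 3.** In [2, Example 3], a two-valued mode variable helps to find a gluing function. Modes that label the sheets of a finite covering of $Q$ do not remove the obstruction of Theorem 5, because the covering again has negative Euler characteristic.

Elasticity is also necessary for a polynomial gluing function, in every dimension. With a coefficient of restitution $\varepsilon\in(0,1)$, (G1) makes $\psi$ invariant under $v_\nu\mapsto-\varepsilon v_\nu$ at the wall. A polynomial with this property is independent of $v_\nu$, which violates (G2). □

### C. Three or More Degrees of Freedom

By Theorem 1, a round ball has a polynomial affine gluing function in every dimension. For $d\ge3$, an arbitrarily small deformation of the wall can destroy this property.

**Theorem 6.** Let $Q_0\subset\mathbb R^d$, $d\ge3$, be a compact connected domain with smooth boundary. There is a residual set of embeddings $\iota:Q_0\to\mathbb R^d$, in the $C^\infty$ topology, for which the plant on $Q=\iota(Q_0)$ with the Euclidean metric has no polynomial affine gluing function, whatever the potential.

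*Proof.* Given in the Appendix. ∎

## V. A Remark

Theorems 5 and 6 use energies above $\max V$, and they assume either polynomiality or analyticity together with observability between impacts. They do not exclude designs restricted to lower energies, or gluing into a stable filter without an output equation, as in [5]. We do not know whether Theorem 5(b) holds for smooth coefficients. For $d\ge3$, a full list of the exceptional tables also remains to be found.

## Appendix

*Proof of Lemma 1:* The value $\psi(q,v)$ determines $q$. If $q$ is interior, it also determines $v$. If $q\in\partial Q$, it determines the tangential part of $v$ and, through $E$, the number $|v_\nu|$. This proves (G2).

It also shows that no grazing state is mapped into $\psi(\mathcal C)$. A compact subset of $\psi(\mathcal C)$ therefore has the same preimage in $\mathcal C$ as in $TQ$. This preimage is compact because $E$ is proper on $TQ$, which proves (G5). Condition (G3) is assumed.

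For (G4), let $(\delta q,\delta v)\in\ker\mathrm d\psi$ at a point of $\mathcal C$, in local coordinates. In the interior, $\mathrm dk(\delta q)=0$ gives $\delta q=0$. On the boundary it gives $\delta q\in\mathbb R\nu$, and condition 2) gives $\lambda\,\mathrm d\rho(v)\,\mathrm d\rho(\delta q)=0$. Since $v_\nu\ne0$, again $\delta q=0$. Now $\Lambda\,\delta v=0$ and $\langle v,\delta v\rangle=0$, which imply $\delta v=0$ in both cases. ∎

*Proof of Theorem 4:* Let $F_j:=CA^j\psi$. By (3),
$$F_0=c(q),\qquad F_{j+1}=L_fF_j-CA^ja(q).$$
Thus $F_j$ is a polynomial in $v$ of degree at most $j$. Its part of degree $j$ is $X^jc$, where $X$ is the geodesic vector field. By (G1), every $X^jc$ is invariant under $g$. By the Cayley–Hamilton theorem, $F_m$ is a linear combination of $F_0,\dots,F_{m-1}$, so $X^mc=0$.

We integrate over the unit sphere bundle with the Liouville measure, which $X$ preserves. For a smooth $g$-invariant function $F$, the integral of $XF$ equals the boundary integral of $Fv_\nu$. This is zero, since $g$ preserves the boundary measure and reverses $v_\nu$. Taking $F=X^{j-1}c\cdot X^jc$ gives
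$$\int|X^jc|^2=-\int X^{j-1}c\cdot X^{j+1}c,\qquad j\ge1 .$$
Descending from $X^mc=0$, we obtain $Xc=0$. Hence $F_0$ is constant.

It follows that $F_1=-Ca(q)$ depends only on $q$. The same argument with $CA$ in place of $C$ shows that $F_1$ is constant, and inductively so is every $F_j$. By observability, $\psi$ is constant, which contradicts (G2). ∎

*Proof of Lemma 2:* We first show that $\psi$ is rational in $w$. We then exclude poles at $w\ne0$ by computing the indices of the product of these poles.

*Step 1: rationality.* Put $C_0:=C$, $c_0:=c$, and
$$C_{j+1}:=L_fC_j+C_jA,\qquad c_{j+1}:=L_fc_j-C_ja .$$
These functions are analytic on $TQ$ and polynomial in $v$. Induction with (3) gives $C_j\psi=c_j$, and each step uses only one derivative of $\psi$.

Along the given flight, a solution of $\dot\eta=A\eta$ is analytic in time, and the $j$th derivative of $C\eta$ is $C_j\eta$. Observability therefore implies that a finite stack $\mathcal O$ of the matrices $C_j$ has rank $m$ at some point. Let $\mathbf c$ be the corresponding stack of the $c_j$, and put
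$$\Delta:=\det(\mathcal O^\top\mathcal O),\qquad N:=\operatorname{adj}(\mathcal O^\top\mathcal O)\,\mathcal O^\top\mathbf c .$$
Then $\Delta\psi=N$. The nonzero analytic function $\Delta$ cannot vanish on the whole open set $\{E>\max V\}$. Choose a level $\Sigma$ in this set on which $\Delta\not\equiv0$. Since $\Sigma$ is connected and analytic, $\Delta\ne0$ on a dense subset of $\Sigma$. On $\Sigma$, both $\Delta$ and $N$ are Laurent polynomials in $w$ with analytic coefficients.

*Step 2: the local denominator.* Fix $q_0\in Q$, possibly on the boundary, and a chart with $z(q_0)=0$. Let $\mathcal R:=\mathbb C\{z,\bar z\}$ be the ring of germs of complex-valued analytic functions at $q_0$. Both $\mathcal R$ and $\mathcal L:=\mathcal R[w,w^{-1}]$ are unique factorization domains. The units of $\mathcal L$ are the units of $\mathcal R$ times powers of $w$. Write
$$\frac N\Delta=\frac FP,\qquad P=\sum_{j=0}^nP_jw^j,\qquad P_0P_n\ne0\ \text{ in }\mathcal R,$$
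where $P,F_1,\dots,F_m\in\mathcal L$ have no common factor. By density and continuity, $P\psi=F$ on the part of $\Sigma\cap\mathcal C$ over a neighborhood of $q_0$.

The operator $\Xi$ is a derivation of $\mathcal L$, and (11) gives
$$(\Xi P)\,F=P\,\big(\Xi F-\lambda w(AF+aP)\big).$$
Thus $P$ divides $\Xi P$, as in the theory of rational first integrals (cf. [17, Lemma 5]). For some $\beta\in\mathcal L$ we have
$$\Xi P=\beta P,\qquad \Xi F=\beta F+\lambda w(AF+aP).\tag{12}$$
Since $\Xi P$ contains no negative powers of $w$ and $P_0\ne0$, neither does $\beta$. Setting $w=0$ gives $\partial_{\bar z}P_0=\beta_0P_0$. Choose $b\in\mathcal R$ with $\partial_{\bar z}b=\beta_0$ by termwise integration. Then $e^{-b}P_0$ is holomorphic. Hence $P_0$ is a unit times $z^r$ for some integer $r\ge0$.

Complex conjugation of functions on $\Sigma$ is the ring automorphism
$$\sum_j u_jw^j\ \mapsto\ \sum_j\overline{u_j}\,(2Ww)^{-j}$$
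of $\mathcal L$. It fixes $N$ and $\Delta$, so it sends $P$ to a unit of $\mathcal R$ times $w^{-n}P$. Comparing constant terms shows that $P_n$ is a unit times $\overline{P_0}$. Therefore
$$\Pi:=\frac{P_0}{P_n}=u\,\Big(\frac z{\bar z}\Big)^r,\qquad u\in\mathcal R,\quad u(0)\ne0 .\tag{13}$$

*Step 3: $\Pi$ is globally defined.* On a connected chart, work over the field of quotients of analytic functions. Let $M$ be the monic polynomial in $w$ of least degree for which $MN/\Delta$ is a Laurent polynomial. It is computed by the Euclidean algorithm, so it is unchanged by extension of the field. Hence $M=P/P_n$ at every point of the chart.

Under a change of chart, $\tilde w=\tau w$ with $\tau=\mathrm d\tilde z/\mathrm dz$, and $\tilde M(\tilde w)=\tau^nM(\tilde w/\tau)$. It follows that $n$ is constant on $Q$ and that the constant term $\Pi$ of $M$ is a section of $\mathcal T^n$. By (13) and compactness, $\Pi$ is continuous and nonzero outside a finite set.

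*Step 4: $\Pi$ is real on the boundary.* Let $q_0\in\partial Q$. We must control the factors that cancel when $F/P$ is restricted to the boundary. Let $\mathcal I\subset\mathcal L$ be the ideal generated by $P,F_1,\dots,F_m$. By (12), $\Xi\mathcal I\subset\mathcal I$.

By Gauss's lemma, the generators remain coprime over the quotient field of $\mathcal R$. Clearing denominators in Bézout's identity gives a nonzero element $\sigma\in\mathcal I\cap\mathcal R$. Write $\sigma=(z-\bar z)^j\sigma_1$, where $\sigma_1$ does not vanish identically on the real axis. For real $z$,
$$\Xi^j\sigma=j!\,(2Ww^2-1)^j\sigma_1 .$$

Fix a small real $z\ne0$. Then $\sigma_1(z)$, $P_0(z)$, and $P_n(z)$ are nonzero. Since $\Xi^j\sigma\in\mathcal I$, every common zero $w\ne0$ of $P(z,\cdot)$ and $F(z,\cdot)$ satisfies $2Ww^2=1$ and is therefore real. Consequently, the nonreal roots of $P(z,\cdot)$ are exactly the nonreal poles of the vector function $G:=F(z,\cdot)/P(z,\cdot)$, with the same multiplicities.

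At all but finitely many points of the circle $2W|w|^2=1$, the function $G$ equals $\psi$. At these points, (G1) and reality give $\overline{G(\bar w)}=G(w)$, again with finitely many exceptions. Both sides are rational, so the identity holds for all $w$. The nonreal roots of $P(z,\cdot)$ thus occur in conjugate pairs. Since $\Pi(z)$ is $(-1)^n$ times the product of all roots, it is real.

*Step 5: the index count.* By Step 4, the rule $\Pi(\bar z)=\overline{\Pi(z)}$ extends $\Pi$ to a section of $\mathcal T^n$ over $\hat Q$ that is continuous and nonzero outside a finite set. At every point of $\hat Q$, including the mirror points and the points of $\partial Q$, it has the form (13) with $u$ continuous and nonzero. Its index there is $2r\ge0$. The sum of the indices is the degree of the bundle, so (10) gives
$$0\le\sum_{\hat Q}2r=2n\,\chi(Q).$$
Since $\chi(Q)<0$, we conclude that $n=0$ and that $r=0$ at every point. Thus $P$ is a unit at every point, and $\psi=F/P$ is locally a Laurent polynomial with analytic coefficients. Its degree is bounded because $Q$ is compact. ∎

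*Proof of Theorem 6:* Let $Y:=\mathbb R^d\times\mathbb S^{d-1}$, and consider the following property of $Q$.

**(Z)** Every polynomial that vanishes on $\{(q,\nu(q)):q\in\partial Q\}$ vanishes on $Y$.

We first show that (Z) holds for a residual set of embeddings. Fix a degree bound, and choose a basis $u_1,\dots,u_J$ of the restrictions to $Y$ of the polynomials within that bound. The determinant $\det[u_i(y_j)]$ is a nonzero analytic function on the connected manifold $Y^J$, so it is nonzero on a dense set. The positions and normals at $J$ distinct boundary points can be varied independently by $C^\infty$-small changes of $\iota$. Hence the determinant at these points is nonzero for an open dense set of embeddings. Intersecting over all degree bounds proves the claim.

Now assume (Z), and suppose that $\psi$ is a polynomial affine gluing function. On a level $\Sigma$ with $E>\max V$, write uniquely
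$$\psi=\sum_{j=0}^nH_j(q,v),\qquad H_n\not\equiv0,$$
where $H_j$ is harmonic and homogeneous of degree $j$ in $v$, with $C^1$ coefficients. By (G2), $n\ge1$. The field $f$ is tangent to $\Sigma$, and $A\psi+a$ contains no spherical harmonic of degree $n+1$. Therefore
$$v\cdot\partial_qH_n\equiv0\pmod{v\cdot v}.\tag{14}$$

This is the conformal Killing equation. Its solutions are known to be polynomial in $q$ for $d\ge3$ (see [18]), and we include the short argument to cover $C^1$ solutions. The symbol of (14) at $\xi\in\mathbb C^d\setminus\{0\}$ sends a harmonic polynomial $H$ to $(v\cdot\xi)H$ modulo $v\cdot v$. This map is injective, because $v\cdot v$ is irreducible for $d\ge3$ and divides no nonzero harmonic polynomial. By the Nullstellensatz, the ideal generated by the maximal minors of the symbol contains all monomials in $\xi$ of some degree. By Cramer's rule, each minor, viewed as a differential operator, annihilates every distributional solution. Thus all derivatives of $H_n$ in $q$ of some order vanish. Since the interior of $Q$ is connected, $H_n$ is a polynomial in $(q,v)$.

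The decomposition into harmonics commutes with orthogonal maps. Hence (G1) gives
$$H_n\big(q,\ v-2(v\cdot\nu)\nu\big)=H_n(q,v)$$
for $q\in\partial Q$, $\nu=\nu(q)$, and all $v$. By (Z), this identity holds for all $(q,\nu)\in Y$. Reflections generate the orthogonal group, so each $H_n(q,\cdot)$ is constant on the unit sphere. A spherical harmonic of degree $n\ge1$ has mean zero. Hence $H_n=0$, a contradiction. ∎
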